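\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Quantized Output Feedback Stabilization\\
of Switched Linear Systems with Average Dwell Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Wakaiki and Yamamoto: a switched linear system with stabilizable and observable modes can be stabilized through a zooming output quantizer with a dead zone, provided that the active mode is known and that the quantizer range and the average dwell time are large enough. We cover every range and every average dwell time allowed by the original proof. Our proof rests on a growth bound that is independent of the ``zoom'' parameter and on one scalar differential inequality. The controller is never turned off or reset.
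\end{abstract}

\section{INTRODUCTION}

This paper revisits the stabilization of switched systems from quantized outputs. For a single linear mode, Brockett and Liberzon~\cite{BL} and Liberzon~\cite{L03} obtained global asymptotic stability by first enlarging and then shrinking the scale of the quantizer. Wakaiki and Yamamoto~\cite[Theorem~2.4]{WY} extended this result to switching with an average dwell time~\cite{HM}. Their later version~\cite{WY15} admits state jumps and keeps the plan of the proof. Other settings have also been treated: sampled measurements in~\cite{L14,WYcdc}, and dwell-time switching, with a time-varying Lyapunov function and a simplified quantizer, in~\cite{YB}.

The proofs in~\cite{WY,WY15}, which are the only proofs of the theorem that we know, have three parts. First, the input is turned off, the state is estimated with an observability Gramian, and the observer is reset. Second, the state is shown to travel between two families of invariant ellipsoids in a fixed time, which requires following it through the switches in each period. Third, Lyapunov stability is derived by going through both stages again and bounding the ``zoom'' parameter from above and below, so that small trajectories stay in the dead zone long enough.

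Our objective is to remove most of this work. The key observation is that the quantization error is at most a fixed multiple of the output, \emph{whatever the ``zoom'' parameter is}. The closed loop therefore has an a priori exponential growth bound. This bound lets us zoom out with the controller running, and it reduces the third part to taking a geometric mean. For the second part, we show only that a Lyapunov function stays below an explicit envelope. No inner ellipsoid, travel time, or case distinction is needed.

Several ingredients are borrowed. The two stages, the use of observability to capture the state, and the estimate of the Lyapunov derivative come from~\cite{BL,L03}. Waiting for an interval without switches and enlarging the ``zoom'' parameter at each switch are the ideas of~\cite{WY}, and the count of switches is that of~\cite{HM}. In~\cite{WYcdc}, the state is bounded, rather than estimated, from a binary test on the output. Treating the ``zoom'' parameter as a state to be compared with the plant state goes back at least to~\cite{NL}. Sector bounds for quantizers are standard~\cite{FX}, and a cell at the origin is used in~\cite{ZY} to obtain a linear bound between samples. Our contribution is the shorter argument assembled from them.

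Section~2 describes the closed loop and states Theorem~\ref{thm:main}, which is proved in Section~3. Section~4 computes the design constants in an example, and Section~5 concludes.

\emph{Notation:} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\lambda_{\min}$, $\lambda_{\max}$ for the extreme eigenvalues of a symmetric matrix. The inequality $P\le P'$ means that $P'-P$ is positive semidefinite. The left limit of $f$ at $t$ is $f(t^-)$.

\section{STABILIZATION OF SWITCHED SYSTEMS FROM QUANTIZED OUTPUTS}

We recall the plant, the quantizer, and the controller of~\cite{WY}, and then state the result.

\subsection{Switched linear systems}

The plant is
\begin{equation}\label{eq:plant}
\dot x=A_\sigma x+B_\sigma u,\qquad y=C_\sigma x,
\end{equation}
with $x(t)\in\mathbb R^{\mathsf n}$, $u(t)\in\mathbb R^{\mathsf m}$, and $y(t)\in\mathbb R^{\mathsf p}$. The switching signal $\sigma$ takes values in a finite set $\mathcal P$ and is right-continuous and piecewise constant. It switches $N_\sigma(t,s)$ times in $(s,t]$. Its current value is known to the controller and the quantizer.

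\begin{assumption}\label{as:plant}
Each pair $(C_p,A_p)$ is observable, and gains $K_p$, $L_p$ are given for which $A_p+B_pK_p$ and $A_p+L_pC_p$ are Hurwitz. For some $\tau_a>0$ and $N_0\ge1$,
\begin{equation}\label{eq:adt}
N_\sigma(t,s)\le N_0+\frac{t-s}{\tau_a}\qquad(t>s\ge0).
\end{equation}
\end{assumption}

\subsection{Quantizer}

Let $q:\mathbb R^{\mathsf p}\to\mathbb R^{\mathsf p}$ be a piecewise constant (Borel) map with finitely many values. The controller receives $q_\mu(y):=\mu q(y/\mu)$, where $\mu>0$ is the ``zoom'' parameter.

\begin{assumption}\label{as:q}
There are $M>\Delta>0$ and $\Delta_0>0$ such that
\begin{align}
|y|\le M&\quad\Rightarrow\quad|q(y)-y|\le\Delta,\label{eq:q1}\\
|y|>M&\quad\Rightarrow\quad|q(y)|>M-\Delta,\label{eq:q2}\\
|y|\le\Delta_0&\quad\Rightarrow\quad q(y)=0.\label{eq:q3}
\end{align}
\end{assumption}

\subsection{Controller}

For all $t\ge0$ we apply the observer-based law
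\[
\dot\xi=(A_\sigma+L_\sigma C_\sigma)\xi+B_\sigma u-L_\sigma q_\mu(y),\qquad u=K_\sigma\xi .
\]
With
\[
z:=\begin{bmatrix}x\\x-\xi\end{bmatrix},\qquad
F_p:=\begin{bmatrix}A_p+B_pK_p&-B_pK_p\\0&A_p+L_pC_p\end{bmatrix},\qquad
\hat L_p:=\begin{bmatrix}0\\L_p\end{bmatrix},
\]
the closed loop becomes
\begin{equation}\label{eq:loop}
\dot z=F_\sigma z+\hat L_\sigma w,\qquad w:=q_\mu(y)-y .
\end{equation}
Each $F_p$ is Hurwitz, so we can fix positive definite $P_p$, $Q_p$ with $F_p^\top P_p+P_pF_p=-Q_p$. We also fix $c\ge1$ such that
\begin{equation}\label{eq:c}
P_p\le cP_{p'}\qquad(p,p'\in\mathcal P).
\end{equation}
As in~\cite{WY}, put
\begin{gather*}
\overline\lambda_P:=\max_p\lambda_{\max}(P_p),\qquad
\underline\lambda_P:=\min_p\lambda_{\min}(P_p),\qquad
\underline\lambda_Q:=\min_p\lambda_{\min}(Q_p),\\
C_{\max}:=\max_p\|C_p\|,\qquad
\Theta:=2\max_p\|P_p\hat L_p\|/\underline\lambda_Q .
\end{gather*}
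We abbreviate
\[
\ell:=\sqrt{\frac{\overline\lambda_P}{\underline\lambda_P}}\,\frac{C_{\max}}{M},\qquad
\rho:=\ell\,\Theta\Delta,\qquad
\alpha:=\frac{\underline\lambda_Q}{\overline\lambda_P}.
\]

\begin{remark}\label{rem:filippov}
Solutions are those of Filippov, as in~\cite{WY}. They are locally absolutely continuous and satisfy~\eqref{eq:loop} almost everywhere, with $w(t)$ a convex combination of limit values of $q_\mu(v)-v$ as $v\to y(t)$. We use only two facts about $w$: the bound~\eqref{eq:sector} below, and $|w|\le\Delta\mu$ on the \emph{open} set $|y|<M\mu$. Both survive such limits and convex combinations. While $\sigma$ and $\mu$ are constant, the vector field is measurable and locally bounded, so a solution exists and can be continued as long as it stays bounded~\cite{F}. By Lemma~\ref{lem:growth}, solutions therefore exist for all $t\ge0$. Uniqueness is not needed.
\end{remark}

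\subsection{Main result}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:plant} and~\ref{as:q} hold. Suppose that $\rho<1$, that is,
\begin{equation}\label{eq:M}
M>\sqrt{\frac{\overline\lambda_P}{\underline\lambda_P}}\,\Theta\Delta C_{\max},
\end{equation}
and that
\begin{equation}\label{eq:tau}
\tau_a>\frac{\log c}{\alpha(1-\rho)}.
\end{equation}
Then there is a causal rule that generates a piecewise constant $\mu$ from $\sigma$, $q_\mu(y)$, and $\xi$, and under which all solutions of~\eqref{eq:loop} have the following properties.

\smallskip
\noindent\textsl{Convergence to the origin:} There are $\beta>0$ and, for each $R>0$, a constant $G_R$ such that
\begin{equation}\label{eq:conv}
|z(0)|\le R\quad\Rightarrow\quad|z(t)|\le G_Re^{-\beta t}\qquad(t\ge0).
\end{equation}
\textsl{Lyapunov stability:} There is $\theta\in(0,1)$ such that
\begin{equation}\label{eq:stab}
|z(0)|\le1\quad\Rightarrow\quad|z(t)|\le G_1^{1-\theta}|z(0)|^\theta\qquad(t\ge0).
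\end{equation}
The rule does not depend on $R$, and the constants are the same for all $\sigma$ satisfying~\eqref{eq:adt}.
\end{theorem}

This contains~\cite[Theorem~2.4]{WY}. Indeed, the choice $\xi(0)=0$ gives $|z(0)|=\sqrt2\,|x(0)|$, so~\eqref{eq:stab} yields the $\varepsilon$--$\delta$ statement made there in terms of $x(0)$. The hypothesis on $M$ in~\cite{WY} is~\eqref{eq:M} together with $M>2\Delta$, and we do not need the latter. Remark~\ref{rem:compare} shows that the dwell-time condition of~\cite{WY} implies~\eqref{eq:tau}.

\section{The proof of Theorem~\ref{thm:main}}

We start with two estimates that hold for every piecewise constant $\mu>0$. Since $q$ is bounded and vanishes for $|v|\le\Delta_0$,
\[
\eta:=\sup_{v\ne0}\frac{|q(v)-v|}{|v|}\le1+\frac{\max_v|q(v)|}{\Delta_0}<\infty .
\]

\begin{lemma}\label{lem:growth}
Let $\Gamma:=\max_p(\|F_p\|+\eta\|L_p\|C_{\max})$. Then $|z(t)|\le e^{\Gamma t}|z(0)|$ for $t\ge0$.
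\end{lemma}

\begin{proof}
The parameter $\mu$ cancels in
\begin{equation}\label{eq:sector}
|w|\le\mu\cdot\eta\,|y/\mu|=\eta|y| .
\end{equation}
Since $|y|\le C_{\max}|z|$, we get $|\dot z|\le\Gamma|z|$ almost everywhere, and Gronwall's inequality applies.
\end{proof}

The second estimate is the usual consequence of observability.

\begin{lemma}\label{lem:obs}
For each $h>0$ there is $\Lambda>0$ such that, whenever $t\ge h$ and $N_\sigma(t,t-h)=0$,
\[
|z(t)|\le\Lambda\Bigl(\sup_{[t-h,t)}|y|+\sup_{[t-h,t)}|\xi|\Bigr).
\]
\end{lemma}

\begin{proof}
Let $p$ be the mode on $[t-h,t]$. Variation of constants in~\eqref{eq:plant} gives
\[
C_pe^{-A_ps}x(t)=y(t-s)+\int_{t-s}^tC_pe^{A_p(t-s-\tau)}B_pK_p\,\xi(\tau)\,d\tau\qquad(0<s\le h).
\]
By observability, $v\mapsto\sup_{0<s\le h}|C_pe^{-A_ps}v|$ is a norm on $\mathbb R^{\mathsf n}$. It is thus at least $a|v|$, with one $a>0$ for all of the finitely many modes. Hence $a|x(t)|\le\sup|y|+b\sup|\xi|$, where $b:=h\max_p\max_{0\le s\le h}\|C_pe^{-A_ps}B_pK_p\|$. Since $|z|\le2|x|+|\xi|$ and $\xi$ is continuous, we may take $\Lambda:=\max\{2/a,\,1+2b/a\}$.
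\end{proof}

\subsection{The proof of convergence}

By~\eqref{eq:tau}, we can choose $\omega\in(\rho,1)$ so close to $\rho$ that
\[
\gamma:=\frac{\alpha(1-\omega)}2\qquad\text{satisfies}\qquad
\beta:=\gamma-\frac{\log c}{2\tau_a}>0 .
\]
Next choose a step $h\in(0,\tau_a/2]$ with $\rho e^{\gamma h}\le\omega$, and write $[t]:=h\lfloor t/h\rfloor$. The update rule is
\begin{equation}\label{eq:rule}
\mu(t):=
\begin{cases}
e^{(\Gamma+1)[t]}&(t<T_0),\\[2pt]
\mu_0\,c^{N_\sigma(t,T_0)/2}\,e^{-\gamma([t]-T_0)}&(t\ge T_0).
\end{cases}
\end{equation}
Here $T_0$ is the first $t\in\{h,2h,\dots\}$ such that $N_\sigma(t,t-h)=0$ and $q_\mu(y)=0$ throughout $[t-h,t)$, and
\[
\mu_0:=\ell\Lambda\Bigl(M\mu(T_0-h)+\sup_{[T_0-h,T_0)}|\xi|\Bigr).
\]
The rule is causal, and $\mu$ changes only at multiples of $h$ and at switching times. From now on, let $|z(0)|\le R$.

\subsubsection{The ``zooming-out'' stage}

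For $t<T_0$, Lemma~\ref{lem:growth} gives
\[
|y(t)|/\mu(t)\le C_{\max}R\,e^{(\Gamma+1)h}e^{-t}.
\]
Let $t_R\ge0$ be a multiple of $h$ at which the right side is at most $\Delta_0$. By~\eqref{eq:q3}, $q_\mu(y)=0$ for $t_R\le t<T_0$. If each of $j$ consecutive intervals $(ih,(i+1)h]$ contains a switch, then~\eqref{eq:adt} gives $j\le N_0+j/2$, that is, $j\le2N_0$. Therefore
\[
T_0\le T_R:=t_R+(2N_0+1)h .
\]
Since $|\xi|\le2|z|$, Lemma~\ref{lem:growth} also gives
\[
\mu_0\le\mu_R:=\ell\Lambda(M+2R)e^{(\Gamma+1)T_R}.
\]

By~\eqref{eq:q2} and then~\eqref{eq:q1}, $q(v)=0$ forces $|v|\le\Delta$. Hence $|y|\le\Delta\mu(T_0-h)$ on $[T_0-h,T_0)$. As $\Delta<M$, Lemma~\ref{lem:obs} yields
\begin{equation}\label{eq:capture}
\ell|z(T_0)|<\mu_0 .
\end{equation}

\subsubsection{The ``zooming-in'' stage}

For $t\ge T_0$, define a scaled Lyapunov function and an envelope by
\[
V:=\frac{\ell^2}{\overline\lambda_P}\,z^\top P_\sigma z,\qquad
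r(t):=\mu_0\,c^{N_\sigma(t,T_0)/2}\,e^{-\gamma(t-T_0)} .
\]
With $\zeta:=\ell|z|$, the definitions give
\begin{equation}\label{eq:sandwich}
\frac{C_{\max}}M|z|\le\sqrt V\le\zeta,\qquad r\le\mu\le e^{\gamma h}r .
\end{equation}
We claim that $D:=r^2-V$ is positive on $[T_0,\infty)$.

We have $D(T_0)>0$ by~\eqref{eq:capture}. If the claim fails, then by right-continuity there is a first time $t_*>T_0$ with $D(t_*)\le0$. On $[T_0,t_*)$, \eqref{eq:sandwich} gives $|y|\le M\sqrt V<M\mu$. Hence $|w|\le\Delta\mu$ by~\eqref{eq:q1}, and so $\ell\Theta|w|\le\rho\mu\le\omega r$. Almost everywhere on this interval,
\[
\dot V=\frac{\ell^2}{\overline\lambda_P}\bigl(-z^\top Q_\sigma z+2z^\top P_\sigma\hat L_\sigma w\bigr)
\le-\alpha\zeta^2+\alpha\zeta\,\ell\Theta|w|
\le-\alpha\zeta^2+\frac{\alpha\omega}2(\zeta^2+r^2).
\]
Between switches, $r^2$ has derivative $-\alpha(1-\omega)r^2$. Using $\zeta^2\ge V$ and $D>0$, we obtain
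\begin{equation}\label{eq:key}
\dot D\ge\alpha\Bigl(1-\frac\omega2\Bigr)(\zeta^2-r^2)\ge-\alpha\Bigl(1-\frac\omega2\Bigr)D\ge-\alpha D .
\end{equation}
At a switch, $r^2$ is multiplied by $c$ and, by~\eqref{eq:c}, $V$ by at most $c$. Hence $D(t)\ge cD(t^-)$ there. Thus $e^{\alpha t}D(t)$ is nondecreasing on $[T_0,t_*)$, and $D(t_*)\ge D(t_*^-)>0$. This contradiction proves the claim.

The claim, \eqref{eq:sandwich}, and~\eqref{eq:adt} now give
\[
|z(t)|\le\frac M{C_{\max}}\,r(t)\le\frac M{C_{\max}}\,\mu_R\,c^{N_0/2}e^{-\beta(t-T_R)}\qquad(t\ge T_0).
\]
For $t\le T_0\le T_R$, Lemma~\ref{lem:growth} gives $|z(t)|\le Re^{(\Gamma+\beta)T_R}e^{-\beta t}$. Neither $T_R$ nor $\mu_R$ depends on $\sigma$ or on the solution, so~\eqref{eq:conv} follows.\hfill$\blacksquare$

\subsection{The proof of Lyapunov stability}

Let $|z(0)|\le1$ and $\theta:=\beta/(\beta+\Gamma)$. The weighted geometric mean of the bounds in Lemma~\ref{lem:growth} and~\eqref{eq:conv} is
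\[
|z(t)|\le\bigl(e^{\Gamma t}|z(0)|\bigr)^\theta\bigl(G_1e^{-\beta t}\bigr)^{1-\theta}=G_1^{1-\theta}|z(0)|^\theta .
\]
This is~\eqref{eq:stab}, and Theorem~\ref{thm:main} is proved.\hfill$\blacksquare$

\begin{remark}\label{rem:compare}
Nothing is lost in the average dwell time. The sufficient condition in~\cite[(3.2), (3.3), (3.17), (3.25)]{WY} presupposes $\rho>0$. In our notation, it asks for $\kappa>0$ and $T$ such that
\[
\Omega:=\rho(1+\kappa)<1,\qquad
T>\frac{1-\Omega^2}{\alpha\kappa(1+\kappa)\rho^2}=\frac{\Omega^{-1}-\Omega}{\alpha(\Omega-\rho)},\qquad
\tau_a>\frac{T\log c}{2\log(1/\Omega)} .
\]
Since $\Omega^{-1}-\Omega=2\sinh\log(1/\Omega)>2\log(1/\Omega)$, we have
\[
\frac T{2\log(1/\Omega)}>\frac1{\alpha(\Omega-\rho)}>\frac1{\alpha(1-\rho)},
\]
and~\eqref{eq:tau} follows. Letting $\Omega\to1$ shows that our threshold is exactly the infimum of those of~\cite{WY} over all admissible $\kappa$ and $T$.
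\end{remark}

\begin{remark}
The proof also covers the jumps $z(t)=J_{p,p'}z(t^-)$ at switches from $p'$ to $p$ that are allowed in~\cite{WY15}. Replace~\eqref{eq:c} by $J_{p,p'}^\top P_pJ_{p,p'}\le cP_{p'}$ for $p\ne p'$, and let $J\ge1$ bound all $\|J_{p,p'}\|$. By~\eqref{eq:adt}, Lemma~\ref{lem:growth} holds with the extra factor $J^{N_0}$ and with $\Gamma+(\log J)/\tau_a$ in place of $\Gamma$. Lemma~\ref{lem:obs} concerns an interval without jumps, and the argument for $D>0$ is unchanged. Hence~\eqref{eq:conv} and~\eqref{eq:stab} hold up to constant factors.
\end{remark}

\section{Numerical Example}

Consider the two scalar modes
\[
(A_1,B_1,C_1,K_1,L_1)=(1,1,1,-2,-2),\qquad(A_2,B_2,C_2,K_2,L_2)=(0,1,1,-1,-1).
\]
Let $q$ round to the nearest integer in $[-20,20]$, with ties broken toward zero. Then $M=20$, $\Delta=\Delta_0=1/2$, and $\eta=1$. For $Q_1=Q_2=2I$, the Lyapunov equations give
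\[
P_1=\begin{bmatrix}1&1\\1&3\end{bmatrix},\qquad
P_2=\begin{bmatrix}1&1/2\\1/2&3/2\end{bmatrix}.
\]
We find $\overline\lambda_P=2+\sqrt2$, $\underline\lambda_P=\alpha=2-\sqrt2$, $\Theta=2\sqrt{10}$, $\Gamma=3+\sqrt2$, and $\rho\approx0.382$, and we may take $c=2$. The threshold in~\eqref{eq:tau} is about $1.91$.

For $\tau_a=3$, choose $\omega=1/2$ and $h=1$. Then $\gamma\approx0.146$, $\beta\approx0.031$, and $\rho e^{\gamma h}\approx0.442\le\omega$. After $T_0$, the rule~\eqref{eq:rule} multiplies $\mu$ by $e^{-\gamma}\approx0.864$ at each integer time and by $\sqrt2$ at each switch.

\section{CONCLUDING REMARKS}

We have reproved the stabilization theorem of Wakaiki and Yamamoto from a growth bound, an observability inequality, and the scalar inequality~\eqref{eq:key}. The growth bound serves twice: it ends the ``zooming-out'' stage, and it turns uniform convergence into Lyapunov stability. We have not tried to optimize the transient, and our rate of zooming out can exceed that of~\cite{WY}. As in~\cite{WY}, the switching signal must be available without delay.

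\end{document}
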